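\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\ii}{\mathrm{i}\mkern1mu}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Arbitrarily many transitions between oscillation and rotation
in a unimodal population of active rotators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For active rotators with Lorentzian frequencies, Medvedev, Mizuhara, and
Phillips described a global bifurcation at which the order parameter stops
oscillating and begins to rotate about the origin as the coupling grows.
We show that, in the mean field limit, unimodality of the frequency
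distribution restricts neither the number nor the location of such
transitions. Fix a positive center for the distribution, a compact
interval of positive coupling strengths, and finitely many interior points
of that interval. We construct a symmetric, strictly unimodal, rational
density for which the order parameter, started from uniformly distributed
phases, approaches a periodic regime for every coupling in the interval.
Its winding number switches between $0$ and $1$ exactly at the given
points. The periodic regimes are stable hyperbolic limit cycles of the
Ott-Antonsen system. A return from rotation to oscillation occurs already
for a mixture of two concentric Lorentzians.
\end{abstract}

The center of mass of a rhythmic population of phase oscillators can swing
to and fro, or it can circle the origin. In the Lorentzian model of active
rotators, stronger coupling turns the first kind of motion into the second.
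This looks inevitable: coupling makes the population more coherent, and a
more coherent population should trace a larger loop. We show that the
intuition fails for general symmetric unimodal distributions. The loop is
drawn by a synchronized core and displaced by the remaining oscillators.
By shaping the distribution, we can make the displacement depend on the
coupling in an essentially arbitrary way, so that the loop passes back and
forth across the origin at coupling strengths chosen in advance.

\section{Introduction}\label{sec.intro}

We study the active rotators of Shinomoto and Kuramoto \cite{SK} in the
form used by Medvedev, Mizuhara, and Phillips \cite{MMP}:
\begin{equation}\label{KM}
\dot\theta_i=1+\omega_i-\cos\theta_i
+\frac Kn\sum_{j=1}^n\sin(\theta_j-\theta_i),\qquad i=1,\dots,n .
\end{equation}
The $\omega_i$ are drawn from a density $g$ with a single peak at
$\epsilon^2>0$. Let $h(t)$ be the large $n$ limit of the order parameter
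$n^{-1}\sum_j e^{\ii\theta_j}$. If $h$ is periodic and does not vanish, it
has a winding number about the origin. We speak of \emph{oscillation} when
this number is $0$ and of \emph{rotation} when it is $1$.

For Lorentzian $g$, \cite{MMP} describes three successive regimes as $K$
grows: a stationary state, oscillation, and rotation. The last two are
separated by a value $K_{HC}$ at which the limit cycle passes through
$h=0$. In polar coordinates this event is a heteroclinic bifurcation on a
cylinder, called there the boa constrictor bifurcation. The authors report
the same scenario for Gaussian frequencies, and infer that it is relevant
to a large class of unimodal distributions. We ask how much of the scenario
follows from unimodality. For every $\epsilon>0$ we obtain the following
answers.
\begin{description}
\item[I] Increasing the coupling can turn rotation back into oscillation.
This happens for a mixture of two Lorentzians centered at $\epsilon^2$
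(Proposition~\ref{prop.two}).
\item[II] Any nonempty finite subset of the interior of a compact interval
$I\subset(0,\infty)$ is the exact set of transitions along a branch of
stable limit cycles over $I$, for some symmetric, strictly unimodal,
rational density (Theorem~\ref{thm.main}). This is our main result. For
rational densities with simple poles, a hyperbolic branch over $I$ cannot
change its winding number infinitely often
(Proposition~\ref{prop.finite}).
\item[III] In these examples $|h|$ is small. If only the ratios of the
critical couplings are prescribed, the same switching occurs for rhythms
of large amplitude. For small $\epsilon$ they have the slow-fast form seen
in \cite{MMP} (Corollary~\ref{cor.large}).
\end{description}
As in \cite{MMP}, stability refers to the Ott-Antonsen system \cite{OA}.
For uniformly distributed initial phases this system is exact, so in II
and III we also obtain convergence of the order parameter of the Vlasov
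equation itself.

The passage from oscillation to rotation was observed for noisy identical
rotators in \cite{ZNFS}. Model \eqref{KM} is also the periodically forced
Kuramoto model in a rotating frame. For Lorentzian frequencies its
bifurcations were mapped by Childs and Strogatz \cite{CS}, and Wright et
al.\ \cite{WYMG} located the change of the winding number numerically. The
dependence of the onset of collective firing on the shape of $g$ was
examined in \cite{LCT,KF}, and for spiking neurons in \cite{PM}. Closest in
spirit to our work is that of Omel'chenko and Wolfrum \cite{OW}. They
found unimodal densities for which synchrony in the Kuramoto model with a
phase lag decays as the coupling grows, and we borrow from them the use of
concentric Lorentzians. There is no phase lag in \eqref{KM}, and in our
examples the rhythm persists and stays stable while its topological type
changes. We know of no earlier unimodal example in the literature with
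more than one transition of this type as $K$ grows.

Section~\ref{sec.mf} sets up the reduced system.
Section~\ref{sec.qual} treats two Lorentzians and then computes a split
function for a family of densities with three scales.
Section~\ref{sec.main} shows that this function can be chosen almost
freely and proves the main theorem. Section~\ref{sec.coll} describes the
resulting rhythms, and Section~\ref{sec.disc} discusses the limits of the
construction.

\section{The mean field limit for rational densities}\label{sec.mf}

We consider the Vlasov equation of \eqref{KM} with uniform initial phases:
\begin{equation}\label{MF}
\begin{gathered}
\partial_tf+\partial_\theta\bigl\{
[1+\omega-\cos\theta+K\Im(he^{-\ii\theta})]f\bigr\}=0,\\
h=\int e^{\ii\theta}f\,d\theta\,d\omega,\qquad
f(0,\theta,\omega)=\frac{g(\omega)}{2\pi}.
\end{gathered}
\end{equation}
Put $a=1+\epsilon^2$ and $g(\omega)=G(\omega-\epsilon^2)$. Let $\cU$ be the
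set of positive, even, integrable rational functions $G$ on $\R$ that have
only simple poles and satisfy $G'(x)<0$ for $x>0$. It is closed under
dilations and positive linear combinations, and it contains
$$
L_\delta(x)=\frac{\delta}{\pi(x^2+\delta^2)},\qquad
B_{\Lambda,k}(x)=\frac1{1+(x/\Lambda)^{2k}} .
$$
The functions $B_{\Lambda,k}$, used for the Kuramoto model in \cite{Sk},
tend in $L^1$ to the indicator of $[-\Lambda,\Lambda]$ as $k\to\infty$.

Let $x_j$ be the poles of $G$ in the upper half-plane, and call
$\mu_j=2\pi\ii\operatorname{Res}_{x_j}G$ their \emph{weights}. For $\Phi$
holomorphic in that half-plane, set
$\langle G,\Phi\rangle=\sum_j\mu_j\Phi(x_j)$. If $\Phi$ is bounded and
continuous up to $\R$, the residue theorem gives
\begin{equation}\label{res}
\langle G,\Phi\rangle=\int_\R G(x)\Phi(x)\,dx .
\end{equation}
By partial fractions, $G*L_y$ is rational, with poles $x_j+\ii y$ in the
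upper half-plane and the same weights. It belongs to $\cU$, because for
$x>0$ (cf.~\cite{Win})
$$
(G*L_y)'(x)=\int_0^\infty G'(s)\,[L_y(x-s)-L_y(x+s)]\,ds<0 .
$$

The \emph{reduced system} of $G$ is
\begin{equation}\label{red}
\dot z_j=\ii(a+x_j)z_j+\tfrac12(q-\bar qz_j^2),\qquad
q=Kh-\ii,\qquad h=\sum_j\mu_jz_j .
\end{equation}
When $G$ is written as a sum, we use one variable for each pole of each
summand. Repeated poles and zero weights are harmless: merging or dropping
the corresponding variables preserves all our conclusions. The next lemma
is the Ott-Antonsen reduction \cite{OA} in the form given by the M\"obius
action \cite{MMS}.

\begin{lem}\label{lem.OA}
If $G\in\cU$ and $\int G=1$, the order parameter of \eqref{MF} equals the
function $h$ obtained from \eqref{red} with all $z_j(0)=0$.
\end{lem}
\begin{proof}
Along a characteristic, $z=e^{\ii\theta}$ solves
$\dot z=\ii(a+x)z+\frac12(q-\bar qz^2)$ with $x=\omega-\epsilon^2$. Regard
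$q(t)$ as given, and allow $\Im x\ge0$ and $|z(0)|\le1$. Then
\begin{equation}\label{mod}
\tfrac{d}{dt}|z|^2=-2(\Im x)|z|^2+(1-|z|^2)\Re(q\bar z),
\end{equation}
so $|z(t)|\le1$ for $t\ge0$. The solution is holomorphic in $z(0)$ and $x$.
Hence its average over $|z(0)|=1$ is the solution with $z(0)=0$. Integrate
this solution against $G$ and apply \eqref{res}.
\end{proof}

For $\zeta\notin[-1,1]$, let $m(\zeta)$ be the root of $m^2-2\zeta m+1=0$
in the unit disc. On $[-1,1]$ take the limit from above. The function $m$
maps the upper half-plane into the lower one and the open first quadrant
into the open fourth quadrant. It is holomorphic at infinity, with
$m(\zeta)=(2\zeta)^{-1}+O(\zeta^{-3})$. Put
$W(\zeta)=\zeta-m(\zeta)=\sqrt{\zeta^2-1}$. The uncoupled equation
\begin{equation}\label{free}
\dot y=\ii\zeta y-\tfrac{\ii}{2}(1+y^2)
\end{equation}
becomes $\dot w=\ii W(\zeta)w$ in the variable $w=(y-m)/(1-my)$. If
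$\Im\zeta>0$, then $\Im W\ge\Im\zeta$, and $m(\zeta)$ is a hyperbolic sink
attracting the closed unit disc. For $\zeta=a$ we write
\begin{equation}\label{const}
c=m(a),\quad \Omega=\sqrt{a^2-1},\quad
\lambda=\frac a\Omega=\frac{1+c^2}{1-c^2},\quad M(w)=\frac{w+c}{1+cw}.
\end{equation}
Here $0<c<1$, and the solutions of \eqref{free} are $M(we^{\ii\Omega t})$.

To detect transitions we use a split function. Suppose that, on a periodic
orbit, $h$ is a positive multiple of $z+E$, where $z$ and $E$ do not vanish
and $E$ has winding number $0$. Suppose also that $\arg(-z/E)$ has positive
derivative and gains $2\pi$ per period. Then $-z/E$ meets the positive real
axis at exactly one point, which we denote by $1+\Delta$. Since
$z+E=E(1+z/E)$,
\begin{equation}\label{split}
\begin{gathered}
\Delta<0:\ \text{oscillation},\qquad \Delta>0:\ \text{rotation},\\
\Delta=0:\ \text{$h$ passes through the origin}.
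\end{gathered}
\end{equation}

Finally, we recall Fenichel's theorem \cite{Fen}. Consider a smooth system
$\dot x=X(x,y,\varepsilon)$, $\varepsilon\dot y=Y(x,y,\varepsilon)$, with
any parameters included in $x$. Suppose that $Y(x,y_0(x),0)=0$ for $x$ near
a compact set, and that $\partial_yY$ has its spectrum in the open left
half-plane there. For small $\varepsilon>0$ there is then a locally
invariant manifold $y=y_\varepsilon(x)$, of class $C^3$ in
$(x,\varepsilon)$ up to $\varepsilon=0$. An orbit starting near it is
exponentially attracted to an orbit on it with a nearby initial point, as
long as the latter stays over the compact set. In particular, stable
hyperbolic cycles of $\dot x=X(x,y_0(x),0)$ persist as stable hyperbolic
cycles of the full system.

\section{Qualitative analysis of the reduced system}\label{sec.qual}

\subsection{Two Lorentzians}

\begin{prop}\label{prop.two}
For every $\epsilon>0$ there are a mixture $G=\mu L_\delta+(1-\mu)L_\gamma$
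and $0<K'<K''<K'''$ such that \eqref{red} has a continuous family of stable
hyperbolic limit cycles for $K\in[K',K''']$, with winding numbers $0,1,0$
at $K',K'',K'''$.
\end{prop}
\begin{proof}
For $0<\kappa<\epsilon^2$ and $\rho>0$, put $F=1+\kappa$,
$K=2\gamma\kappa/F$, and $\mu=\rho/(2\gamma)$. Denote the variables of the
poles $\ii\delta$ and $\ii\gamma$ by $z$ and $y/(2\gamma)$. Then
$$
\gamma^{-1}\dot y=q-y+O(\gamma^{-1}),\qquad
q=\frac\kappa F(\rho z+y)-\ii+O(\gamma^{-1}).
$$
The fast eigenvalue is $-1/F$, so Fenichel's theorem applies as
$\gamma\to\infty$. The limiting slow system is
\begin{equation}\label{slow}
\begin{gathered}
\dot z=\ii(a+\ii\delta)z+\tfrac12(q-\bar qz^2),\\
q=\kappa\rho z-\ii F,\qquad 2\gamma h=F(\rho z-\ii).
\end{gathered}
\end{equation}
Let $\rho=1+\rho_1\delta$. For $\delta=0$, the unit circle is a cycle of
\eqref{slow} with $\dot\theta=a-F\cos\theta>0$. By \eqref{mod}, its Floquet
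exponent is the time average of $F\sin\theta-\kappa$, which is $-\kappa$.
For small $\delta$ it continues to a stable cycle
$|z|=1-\delta\chi(\theta)+O(\delta^2)$, where $\chi$ is the periodic
solution of
$$
(a-F\cos\theta)\chi'+(\kappa-F\sin\theta)\chi=1 .
$$
Substitution shows that
$$
\chi(\theta)=\frac{a^2+\kappa^2-aF\cos\theta+\kappa F\sin\theta}
{\kappa(a^2+\kappa^2-F^2)} .
$$
The split function of $\rho z-\ii$ is read at $\theta=\pi/2$:
$$
\Delta=\delta\,(\rho_1-S(\kappa))+O(\delta^2),\qquad
S(\kappa)=\frac{a^2+\kappa+2\kappa^2}{\kappa(a^2-1-2\kappa)} .
$$
We have $S(0+)=+\infty$, while at $\kappa=\epsilon^2$
$$
(\log S)'=\frac{(\kappa+1)^2(\kappa+2)}{\kappa^2(3\kappa^2+3\kappa+1)}>0 .
$$
So there are $\kappa'<\kappa''<\kappa'''$ in $(0,\epsilon^2)$ and $\rho_1$
with $S(\kappa'')<\rho_1<\min\{S(\kappa'),S(\kappa''')\}$. Take $\delta$
small and then $\gamma$ large, uniformly for
$\kappa\in[\kappa',\kappa''']$, and use \eqref{split}.
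\end{proof}

\subsection{A core, a collar, and a background}

Call $b\in\cU$ \emph{balanced}, with angle $\varphi$, if
$$
\langle b,m(a+\cdot)\rangle=-e^{\ii\varphi},\qquad \pi/2<\varphi<\pi .
$$
Without coupling, such a background shifts the unit circle traced by a
fully synchronized core of mass one so that it passes through the origin.
Define $\psi\in(0,\pi)$ by $M(e^{\ii\psi})=e^{\ii\varphi}$. Since
$\tan\frac\varphi2=\frac{1-c}{1+c}\tan\frac\psi2$,
\begin{equation}\label{angles}
\pi/2<\varphi<\psi<\pi .
\end{equation}
The shifted circle is
\begin{equation}\label{H0}
\begin{gathered}
H^0(\tau)=M(e^{\ii\tau})-e^{\ii\varphi}=\sum_{n\ge0}H_ne^{\ii n\tau},\\
H_0=c-e^{\ii\varphi},\qquad H_n=(1-c^2)(-c)^{n-1}\quad(n\ge1).
\end{gathered}
\end{equation}

Given a balanced $b$, a function $u\in\cU$, and a small $\beta>0$, put
\begin{equation}\label{P}
P(x)=L_\delta(x)+\lambda\,u(\lambda x/\beta)+(1+\beta\eta)\,b(x),\qquad
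\eta=c\cos\varphi\int_\R u .
\end{equation}
We call the three terms the core, the collar, and the background. The
collar has width and mass of order $\beta$. In this subsection we study
\eqref{red} for $G=\beta P$, without normalizing the mass. We also take
$\delta=0$, so that the core is a pole of $P$ at $0$ with weight $1$.

The response of the background is described by
\begin{equation}\label{Z}
\begin{gathered}
Z_\varphi(\zeta)=\frac12\int_0^\infty e^{\ii W(\zeta)t}
\Bigl[H^0(\psi-\Omega t)-m(\zeta)^2\,\overline{H^0(\psi-\Omega t)}\Bigr]dt,\\
\ell(b)=\Re\bigl[e^{-\ii\varphi}\langle b,Z_\varphi(a+\cdot)\rangle\bigr],
\end{gathered}
\end{equation}
where $\Im\zeta>0$. The response of the collar is described by
\begin{equation}\label{T}
\begin{gathered}
\Phi(\sigma)=e^{-\ii\varphi}\bigl[M\bigl(\ii e^{\ii\psi}m(\sigma)\bigr)-c\bigr],
\qquad \Psi(\sigma)=\Re[\Phi(\sigma)+\Phi(-\sigma)],\\
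\cT_\varphi u(K)=\int_0^\infty u(s)\Psi(s/K)\,ds .
\end{gathered}
\end{equation}

\begin{lem}\label{lem.split}
Let $I\subset(0,\infty)$ be a compact interval, let $b$ be balanced, and let
$u$ range over the convex hull of finitely many elements of $\cU$. For
$\delta=0$ and all small $\beta>0$, the reduced system of $\beta P$ has a
stable hyperbolic limit cycle that depends smoothly on $K\in I$ and $u$ and
attracts the solution with zero initial data. As $\beta\to0$, the curve
$h/\beta$ on this cycle, suitably parametrized, tends to $H^0$ in $C^1$,
and
\begin{equation}\label{D}
\beta^{-1}\Delta(K)\longrightarrow\ell(b)K+\cT_\varphi u(K)
\quad\text{in }C^1(I).
\end{equation}
All statements are uniform in $K$ and $u$.
\end{lem}

\begin{proof}
Let $z_0$ be the variable of the core. Let $y_j$ correspond to the poles
$x_j$ of $b$, with weights $\mu_j$. Let $z_l$, $l\ge1$, correspond to the
poles $s_l$ of $u$, with weights $\hat\mu_l$. Only these last weights vary
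with $u$. The collar has poles $\beta s_l/\lambda$ and weights
$\beta\hat\mu_l$. Thus $h=\beta H$, where
$$
H=z_0+E,\qquad
E=(1+\beta\eta)\sum_j\mu_jy_j+\beta\sum_{l\ge1}\hat\mu_lz_l .
$$

\emph{Step 1: averaging.} Set $s_0=0$ and $z_l=M(w_l)$ for $l\ge0$. Then
$\dot w_l=\ii\Omega w_l+\beta Q_l$, where
$$
(1-c^2)Q_l=\frac{\ii s_l}{\lambda}(w_l+c)(1+cw_l)
+\frac K2\bigl[H(1+cw_l)^2-\bar H(w_l+c)^2\bigr].
$$
Write $w_l=v_le^{\ii\tau}$ with $v_0=r>0$. We work near the closed unit
polydisc, in the region $r\ge c/2$. There $\dot\tau=\Omega+O(\beta)$, so
$\tau$ can serve as time. With $v=(r,v_1,v_2,\dots)$ we get a smooth
$2\pi$-periodic system
\begin{equation}\label{std}
v'=\beta X(v,y,\tau,\beta),\qquad y'=Y(y)+\beta Y_1(v,y,\tau,\beta).
\end{equation}
The field $\Omega Y$ consists of the equations \eqref{free} with
$\zeta=a+x_j$. It has the sink $y^*_j=m(a+x_j)$.

For $y=y^*$ and $\beta=0$ we have $H=\sum_{n\ge0}H_nr^ne^{\ii n\tau}$.
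Collecting the coefficient of $e^{\ii\tau}$ in $Q_l$ gives
$$
\frac1{2\pi}\int_0^{2\pi}e^{-\ii\tau}Q_l\,d\tau
=\ii s_lv_l+\frac{Kr}2(1-v_l^2)+\frac{2\ii cK\Im H_0}{1-c^2}\,v_l .
$$
The last term is a rotation common to all $l\ge0$ and is absorbed in
$\dot\tau$. Up to the factor $\beta/\Omega$, the averaged system is
\begin{equation}\label{avg}
\dot r=\frac K2r(1-r^2),\qquad
\dot v_l=\ii s_lv_l+\frac{Kr}2(1-v_l^2).
\end{equation}
For $r=1$, the substitution $v_l=\ii y$ turns the second equation into
\eqref{free} with $\zeta=s_l/K$, up to the factor $K$. Hence \eqref{avg}
has the hyperbolic sink
$$
v^*:\qquad r=1,\quad v_l=\ii\,m(s_l/K).
$$
It attracts every point with $0<r\le1$ and $|v_l|\le1$. Indeed, $r\to1$ and
the $v_l$ stay in the closed disc. The $\omega$-limit set is therefore a
compact invariant subset of $\{r=1,\ |v_l|\le1\}$, and $\{v^*\}$ is the only
nonempty one.

\emph{Step 2: the cycle.} The period map of \eqref{std} has the form
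$$
(v,y)\mapsto\bigl(v+\beta\mathcal X(v,y,\beta),\
\mathcal Y(y)+\beta\mathcal Y_1(v,y,\beta)\bigr),
$$
where $\mathcal X(\cdot,y^*,0)$ is $2\pi/\Omega$ times the field
\eqref{avg}. The equations $\mathcal X=0$,
$\mathcal Y+\beta\mathcal Y_1=y$ have a block triangular, invertible
Jacobian at $(v^*,y^*,0)$. They define a fixed point that is smooth in
$(\beta,K,u)$ up to $\beta=0$.

In adapted norms, on a neighborhood of $(v^*,y^*)$ independent of $\beta$,
the derivative of the period map sends $(dv,dy)$ to a vector with
$$
|dv_+|\le(1-\alpha\beta)|dv|+C\beta|dy|,\qquad
|dy_+|\le(1-\alpha)|dy|+C\beta|dv|,
$$
for some $\alpha,C>0$. For small $\beta$ it is a contraction in the norm
$\max\{|dv|,2C|dy|/\alpha\}$. So the cycle is hyperbolic and stable, and
its basin contains a neighborhood of $(v^*,y^*)$ independent of $\beta$.
By \eqref{mod} the set $r=1$ is invariant. It meets the basin, so
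$|z_0|=1$ on the cycle.

\emph{Step 3: zero initial data.} These data correspond to $\tau=\pi$,
$r=v_l=c$, and $y=0$. While $r\ge c/2$, we have
$|y-y^*|\le C'(e^{-\alpha'\tau}+\beta)$ for some $\alpha',C'>0$. On an
interval of length $O(1/\beta)$, replacing $y$ by $y^*$ in the first
equation of \eqref{std} thus changes $v$ by $O(\beta)$, by Gronwall's
inequality. By first order periodic averaging \cite{SVM}, $v$ stays within
$O(\beta)$ of the averaged solution on such an interval. In particular,
$r$ stays above $c/2$. By Step 1, the orbit enters the neighborhood found
in Step 2. Compactness of the parameter set makes Steps 2 and 3 uniform.

\emph{Step 4: the split function.} On the cycle,
$y_j=y_j^*+\beta Ky_j^1(\tau)+O(\beta^2)$, where $y^1_j$ is the periodic
solution of
$$
\Omega\frac{dy^1_j}{d\tau}=\ii W(a+x_j)\,y^1_j
+\tfrac12\bigl[H^0-(y_j^*)^2\,\overline{H^0}\bigr].
$$
Thus $y_j^1(\psi)=Z_\varphi(a+x_j)$. Consequently
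$E=-e^{\ii\varphi}+\beta E_1(\tau)+O(\beta^2)$, with
$$
E_1(\psi)=-\eta e^{\ii\varphi}+K\langle b,Z_\varphi(a+\cdot)\rangle
+\sum_{l\ge1}\hat\mu_lM\bigl(\ii e^{\ii\psi}m(s_l/K)\bigr).
$$
Also $z_0=M(e^{\ii\tau})$. So $H\to H^0$ in $C^1$, the split function is
defined, and $-z_0/E$ crosses the positive axis at $\tau=\psi+O(\beta)$.
At that point
$$
\Delta=|E|^{-1}-1=\beta\Re[e^{-\ii\varphi}E_1(\psi)]+O(\beta^2).
$$
By \eqref{res}, the last sum in $E_1(\psi)$ contributes
$\eta+\cT_\varphi u(K)$ to this real part, and $\eta$ cancels. Since
$\Delta$ is smooth in $(\beta,K,u)$ and vanishes at $\beta=0$, the
convergence in \eqref{D} holds in $C^1$.
\end{proof}

\section{Prescribing the transitions}\label{sec.main}

\begin{thm}\label{thm.main}
Let $\epsilon>0$, $N\ge1$, $0<K_0<K_1<\dots<K_{N+1}$, and
$\mathrm w\in\{0,1\}$. Put $I=[K_0,K_{N+1}]$. There is a probability density
$G\in\cU$ with the following properties.
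\begin{enumerate}
\item For every $K\in I$, the reduced system \eqref{red} has a stable
hyperbolic limit cycle $\mathcal P_K$, which depends smoothly on $K$. The
order parameter of \eqref{MF} converges, up to a time shift, to the order
parameter on $\mathcal P_K$.
\item On $\mathcal P_K$ the order parameter traces a simple closed curve.
This curve passes through the origin if and only if
$K\in\{K_1,\dots,K_N\}$, and $\Delta'(K_j)\ne0$ for $1\le j\le N$.
\item For $K_j<K<K_{j+1}$, the winding number is $\mathrm w$ if $j$ is even
and $1-\mathrm w$ if $j$ is odd.
\end{enumerate}
\end{thm}

The proof consists in making the right-hand side of \eqref{D} close to a
given function. The obstacle is that $u$ and $b$ must decrease on
$(0,\infty)$, so they cannot be perturbed freely. For the collar, we find
a power $s^p$ that $\cT_\varphi$ annihilates. Subtracting a large multiple
of it restores monotonicity, and keeping the profile positive then costs
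only a linear function of $K$. We cancel that function by giving the
background a sharp edge at a resonant frequency.

\subsection{An invisible cusp}

\begin{lem}\label{lem.cusp}
Let $\pi/2<\varphi<\pi$, $f\in C^1(I)$, and $\varrho>0$. For every
sufficiently large $A$ there is $u\in\cU$ with
$\|\cT_\varphi u-AK-f\|_{C^1(I)}<\varrho$.
\end{lem}

\begin{proof}
The function $\Phi$ is holomorphic in the upper half-plane, continuous up
to $\R$, and holomorphic at infinity, where
$$
\Phi(\sigma)=\frac{\ii(1-c^2)e^{\ii(\psi-\varphi)}}{2\sigma}
+\frac{c(1-c^2)e^{\ii(2\psi-\varphi)}}{4\sigma^2}+O(\sigma^{-3}).
$$
By \eqref{angles}, $0<\psi-\varphi<\pi/2$ and
$\pi/2<2\psi-\varphi<3\pi/2$. Cauchy's theorem on large half-discs and the
expansion above give
\begin{gather}
\int_0^\infty\Psi(\sigma)\,d\sigma
=\frac\pi2(1-c^2)\cos(\psi-\varphi)>0,\label{pos}\\
\lim_{\sigma\to\infty}\sigma^2\Psi(\sigma)
=\frac c2(1-c^2)\cos(2\psi-\varphi)<0 .\label{neg}
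\end{gather}
The Mellin transform
$\hat\Psi(z)=\int_0^\infty\sigma^z\Psi(\sigma)\,d\sigma$ is holomorphic for
$-1<\Re z<1$, and
\begin{equation}\label{mellin}
\cT_\varphi(s^z)=\hat\Psi(z)K^{1+z}.
\end{equation}
By \eqref{pos}, $\hat\Psi(0)>0$. By \eqref{neg}, $\hat\Psi(p)\to-\infty$ as
$p\uparrow1$. Hence $\hat\Psi(p)=0$ for some $p\in(0,1)$.

Fix $p'\in(p,1)$. The kernel $\Psi$ is absolutely continuous. Its derivative
is $O(|\sigma-1|^{-1/2})$ near $1$, is $O(\sigma^{-3})$ at infinity, and is
bounded elsewhere. For continuous $u=O(1+s^{p'})$ we therefore have
$$
(\cT_\varphi u)'(K)=-\int_0^\infty u(K\sigma)\,\sigma\Psi'(\sigma)\,d\sigma,
$$
and
\begin{equation}\label{bound}
\|\cT_\varphi u\|_{C^1(I)}\le C\sup_{s\ge0}\frac{|u(s)|}{1+s^{p'}} .
\end{equation}

Approximating $K^{-1-p}f$ by a trigonometric polynomial in $\log K$, we find
a finite sum $f_1=\Re\sum_ka_kK^{1+p+\ii t_k}$ with real $t_k$ and
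$\|f-f_1\|_{C^1(I)}<\varrho/3$. The zeros of $\hat\Psi$ are isolated, so
after a small change of the $t_k$ we may assume that
$\hat\Psi(p+\ii t_k)\ne0$. Put
$$
V(s)=C_0s^p-\Re\sum_k\frac{a_k}{\hat\Psi(p+\ii t_k)}\,s^{p+\ii t_k}.
$$
By \eqref{mellin}, $\cT_\varphi V=-f_1$ for every $C_0$. Fix $C_0$ so large
that $V'(s)\ge s^{p-1}$. Then $V$ increases from $V(0)=0$ to infinity.

Let $R=A/\hat\Psi(0)$ and
$$
u_R=(R-V)_+=R-V+(V-R)_+ .
$$
This function is continuous, nonnegative, nonincreasing, and compactly
supported, and
$$
\cT_\varphi u_R=AK+f_1+\cT_\varphi(V-R)_+ .
$$
Since $V=O(s^p)$, \eqref{bound} shows that the last term has $C^1$ norm
less than $\varrho/3$ for all large $R$.

It remains to approximate $u_R$ uniformly on $[0,\infty)$ by elements of
$\cU$ and to use \eqref{bound} once more. Define $\Lambda_j$ by
$V(\Lambda_j)=jR/n$ for $1\le j\le n$. The step function
$\frac Rn\sum_j\mathbf 1_{[0,\Lambda_j]}$ is within $R/n$ of $u_R$. The
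$\Lambda_j$ are distinct, so $\frac Rn\sum_jB_{\Lambda_j,k}\in\cU$ is
within $3R/n$ of $u_R$ for large $k$. Now take $n$ large.
\end{proof}

\subsection{A resonant edge}

Fix any $\gamma_0>0$ and put $b_0=L_{\gamma_0}/|m(a+\ii\gamma_0)|$. Since
$m(a+\ii\gamma_0)$ lies in the open fourth quadrant, $b_0$ is balanced.
Denote its angles by $\varphi_0$ and $\psi_0$. By \eqref{res} and
$|m|\le1$, the angle of a balanced function is continuous in the $L^1$
norm. The functional $\ell$ is not.

\begin{lem}\label{lem.edge}
For every $A>-\ell(b_0)$ there are balanced $b\in\cU$, arbitrarily close to
$b_0$ in $L^1$, with $\ell(b)=-A$.
\end{lem}

\begin{proof}
By \eqref{Z} and \eqref{H0}, $|Z_\varphi(\zeta)|\le2/\Im\zeta$ and
\begin{equation}\label{series}
Z_\varphi(\zeta)=\frac{\ii}{2}\sum_{n\ge0}\left[
\frac{H_ne^{\ii n\psi}}{W(\zeta)-n\Omega}
-\frac{m(\zeta)^2\,\bar H_ne^{-\ii n\psi}}{W(\zeta)+n\Omega}\right].
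\end{equation}
The denominators vanish only at the points $\pm\nu_n$, where
$\nu_n=\sqrt{1+n^2\Omega^2}$. For $n\ge1$,
\begin{equation}\label{sign}
H_n\sin(n\psi-\varphi)=(1-c^2)c^{n-1}\sin\bigl(n(\pi-\psi)+\varphi\bigr).
\end{equation}
As $0<\pi-\psi_0<\pi/2$, this is negative at $\varphi=\varphi_0$ for
infinitely many $n$.

On the other hand, $\nu_n-\nu_k=2a$ has only finitely many solutions
$(n,k)$. Indeed, $\nu_k$ is strictly increasing and strictly convex in $k$.
So $n-k$ is bounded, and each value of $n-k$ occurs at most once. We can
therefore fix $n$ such that \eqref{sign} is negative on a closed interval
$\mathcal N\subset(\pi/2,\pi)$ with $\varphi_0$ in its interior, while
$2a-\nu_n$ is less than $-1$ and differs from every $-\nu_k$.

Put $\Lambda=\nu_n-a$ and
$J(y)=\int_{-\Lambda}^\Lambda Z_\varphi(a+x+\ii y)\,dx$. By
\eqref{series}, as $y\downarrow0$,
$$
J'(y)=\ii\bigl[Z_\varphi(\nu_n+\ii y)-Z_\varphi(2a-\nu_n+\ii y)\bigr]
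=\frac{\ii H_ne^{\ii n\psi}}{2W'(\nu_n)\,y}+O(1).
$$
Here $W'(\nu_n)>0$. It follows that, uniformly for $\varphi\in\mathcal N$,
\begin{equation}\label{log}
\Re[e^{-\ii\varphi}J(y)]
=\frac{H_n\sin(n\psi-\varphi)}{2W'(\nu_n)}\log\frac1y+O(1)
\longrightarrow-\infty .
\end{equation}
Let $b_1=B_{\Lambda,k}*L_y\in\cU$. Its mass is at most $\pi\Lambda$, and
for fixed $y$
$$
\langle b_1,Z_\varphi(a+\cdot)\rangle
=\int_\R B_{\Lambda,k}(x)Z_\varphi(a+x+\ii y)\,dx\longrightarrow J(y)
\qquad(k\to\infty),
$$
uniformly in $\varphi$. Consider
$$
b^t=\frac{b_0+tb_1}{|\langle b_0+tb_1,m(a+\cdot)\rangle|},\qquad
0\le t\le t_0 .
$$
Choose $t_0>0$, independently of $y$ and $k$, so small that the denominator
lies in $[1/2,2]$, every $b^t$ is balanced with angle in $\mathcal N$, and
every $b^t$ is as close to $b_0$ as required. By \eqref{log}, taking $y$
small and then $k$ large gives $\ell(b^{t_0})<-A<\ell(b^0)$. For these $y$
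and $k$, the function $t\mapsto\ell(b^t)$ is continuous, so it takes the
value $-A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

Let $f(K)=\pm\prod_{j=1}^N(K-K_j)$, with the sign chosen so that $f(K_0)>0$
exactly when $\mathrm w=1$. There is $\varrho_0>0$ such that every function
within $2\varrho_0$ of $f$ in $C^1(I)$ has exactly $N$ zeros in $I$, all
simple, and has the sign of $f$ at $K_0$. Choose polynomials
$p_0,\dots,p_N$ with $\|p_k\|_{C^1(I)}\le\varrho_0$ such that the vectors
$(p_k(K_j))_{j=1}^N$ are the vertices of a simplex containing a cube
$[-\varrho,\varrho]^N$, where $0<\varrho\le\varrho_0$. For $\xi$ in this
cube, let $t_k(\xi)$ be its barycentric coordinates and put
$p_\xi=\sum_kt_k(\xi)p_k$. Then $p_\xi(K_j)=\xi_j$.

We make four choices in turn. Each introduces an error less than
$\varrho/4$ in $C^1(I)$, uniformly in $\xi$.
\begin{enumerate}
\item[(a)] By Lemma~\ref{lem.cusp}, choose one $A>-\ell(b_0)$ and
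$u_0,\dots,u_N\in\cU$ such that $\cT_{\varphi_0}u_k$ is close to
$AK+f+p_k$. Put $u_\xi=\sum_kt_k(\xi)u_k$.
\item[(b)] By Lemma~\ref{lem.edge}, choose a balanced $b$ with
$\ell(b)=-A$ whose angle $\varphi$ is so near $\varphi_0$ that
$\cT_\varphi u_k$ is close to $\cT_{\varphi_0}u_k$. This is possible
because, by \eqref{res}, $\cT_\varphi u_k(K)$ is smooth in $(\varphi,K)$.
\item[(c)] Let $P_\xi$ be given by \eqref{P} with $u=u_\xi$. By
Lemma~\ref{lem.split}, fix $\beta$ such that, for $\delta=0$, the function
$\Delta_\xi/\beta$ is close to $-AK+\cT_\varphi u_\xi$. We also require
$1+\beta\eta>0$ and $\beta\int P_\xi<1$, the core being counted with mass
one.
\item[(d)] Take $\delta>0$ small, then $\gamma$ large, and put
$$
G_\xi=\beta P_\xi+\Bigl(1-\beta\int P_\xi\Bigr)L_\gamma .
$$
This is a probability density in $\cU$.
\end{enumerate}

To justify (d), note that $\delta>0$ is a regular perturbation of a compact
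family of hyperbolic cycles. The variable $z_\infty$ of the pole
$\ii\gamma$ satisfies
$\gamma^{-1}\dot z_\infty=-z_\infty+O(\gamma^{-1})$, and the slow system on
$z_\infty=0$ is the reduced system of $\beta P_\xi$. By Fenichel's theorem,
with $K$ and $\xi$ among the slow variables, the cycles persist and remain
stable and hyperbolic. They still attract the orbit with zero initial data,
which starts within $O(\gamma^{-1})$ of the slow manifold. We include the
contribution of $z_\infty$ in $E$. The curves $z_0$ and $E$, and hence
$\Delta_\xi$, then change arbitrarily little in $C^1$. In particular,
$h/\beta$ remains $C^1$ close to the circle $H^0$ and is a simple closed
curve. Together with Lemma~\ref{lem.OA}, this proves the first assertion
for every $\xi$.

The split function of $G_\xi$ is continuous in $\xi$ and satisfies
\begin{equation}\label{final}
\|\beta^{-1}\Delta_\xi-f-p_\xi\|_{C^1(I)}<\varrho .
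\end{equation}
Since $f(K_j)=0$ and $p_\xi(K_j)=\xi_j$, the map
$$
\xi\mapsto\xi-\beta^{-1}\bigl(\Delta_\xi(K_1),\dots,\Delta_\xi(K_N)\bigr)
$$
sends the cube into itself. By Brouwer's theorem it has a fixed point. For
this $\xi$, $\Delta_\xi$ vanishes at $K_1,\dots,K_N$. By \eqref{final},
$\Delta_\xi/\beta$ is within $2\varrho_0$ of $f$. So these zeros are simple,
there are no others, and $\Delta_\xi$ has the sign of $f$ throughout $I$.
The remaining assertions follow from \eqref{split} with $G=G_\xi$. \qed

\section{Collective dynamics}\label{sec.coll}

In Theorem~\ref{thm.main}, most of the population belongs to the wide
component $L_\gamma$, and $|h|=O(\beta)$. That component serves only to
place the transitions at the prescribed absolute values of $K$. Without
it, the rhythm is macroscopic.

\begin{cor}\label{cor.large}
Under the assumptions of Theorem~\ref{thm.main}, for every $\varrho_1>0$
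there are $\kappa>0$ and a probability density $G\in\cU$ for which its
conclusions hold with each $K_j$ replaced by $\kappa K_j$. In addition, for
every $K\in\kappa I$, during one period of $\mathcal P_K$,
\begin{equation}\label{shape}
\Bigl|h(t)-\frac{c}{1+c}\bigl(1+e^{\ii\theta(t)}\bigr)\Bigr|<\varrho_1,
\end{equation}
where $\theta$ is a solution of $\dot\theta=1+\epsilon^2-\cos\theta$.
\end{cor}
\begin{proof}
Repeat the proof of the theorem without adding $L_\gamma$ in (d). For the
resulting $\xi$, put $G=P_\xi/\int P_\xi$ and $\kappa=\beta\int P_\xi$. The
reduced system of $G$ at coupling $\kappa K$ coincides with that of
$\beta P_\xi$ at coupling $K$, and its order parameter is $H/\int P_\xi$.
For small $\beta$ and $\delta$, this is close to
$H^0(\Omega t)/(1+\int b)$ during one period. By Lemma~\ref{lem.edge}, $b$
can be taken arbitrarily close to $b_0$ in $L^1$. Finally, $\int b_0\to1/c$
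and $\varphi_0\to\pi$ as $\gamma_0\to0$, so it suffices to start with a
small $\gamma_0$.
\end{proof}

For small $\epsilon$ we have $c=1-O(\epsilon)$, and $\theta(t)$ spends most
of its period near $0$. So \eqref{shape} describes long intervals with
$|h|$ near $1$, separated by brief drops to $|h|$ near $0$. This is the
slow-fast rhythm found in \cite{MMP} near $K_{HC}$. In our examples, the
side on which $h$ passes the origin during the drop changes $N$ times as
the coupling grows.

The next observation explains why Theorem~\ref{thm.main} is stated for
finite sets.

\begin{prop}\label{prop.finite}
Let $G\in\cU$, and let $\mathcal P_K$ be a continuous family of hyperbolic
limit cycles of \eqref{red} over a compact interval. Then the set of $K$
for which $h$ vanishes somewhere on $\mathcal P_K$ has finitely many
connected components. In particular, the winding number changes only
finitely many times.
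\end{prop}
\begin{proof}
The vector field is polynomial in $\Re z_j$, $\Im z_j$, and $K$. By
hyperbolicity, near any given $K$ the order parameter on $\mathcal P_K$ is
a real analytic function of $K$ and of the normalized time in
$\R/\mathbb Z$. Over a small closed interval, its zero set is compact and
semianalytic, so it has finitely many components \cite{BM}. The same is
true of its projection to the $K$-axis. Finitely many such intervals cover
the given one.
\end{proof}

\section{Discussion}\label{sec.disc}

The bifurcation of \cite{MMP} explains how oscillation turns into rotation.
The further picture of one critical coupling, with oscillation below it and
rotation above it, does not extend to all unimodal distributions, even
symmetric and analytic ones. Two concentric Lorentzians reverse the
direction of the transition, and rational densities realize every finite
pattern. Since the zeros of the split function are simple, the number of
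transitions persists under small changes of the poles and weights.

Both ingredients of the main construction come from the nonuniform motion
of a rotator. Its second harmonic produces the negative tail \eqref{neg},
and with it the invisible cusp. Its higher harmonics produce the
resonances used in Lemma~\ref{lem.edge}.

The construction has limits. Throughout the interval of couplings, the
order parameter passes close to the origin compared with the size of its
orbit, so a large population would be needed to resolve the transitions in
\eqref{KM}. We make no claim about couplings outside that interval, or
about stability off the Ott-Antonsen manifold. Our densities also have
several widely separated scales and heavy tails. We do not know whether a
log-concave density can produce more than one transition.

\begin{thebibliography}{99}

\bibitem{BM} E.~Bierstone and P.~D. Milman, \emph{Semianalytic and
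subanalytic sets}, Publ. Math. IH\'ES \textbf{67} (1988), 5--42.

\bibitem{CS} L.~M. Childs and S.~H. Strogatz, \emph{Stability diagram for
the forced Kuramoto model}, Chaos \textbf{18} (2008), 043128.

\bibitem{Fen} N.~Fenichel, \emph{Geometric singular perturbation theory for
ordinary differential equations}, J. Differential Equations \textbf{31}
(1979), 53--98.

\bibitem{KF} V.~Klinshov and I.~Franovi\'c, \emph{Two scenarios for the
onset and suppression of collective oscillations in heterogeneous
populations of active rotators}, Phys. Rev. E \textbf{100} (2019), 062211.

\bibitem{LCT} L.~F. Lafuerza, P.~Colet, and R.~Toral, \emph{Nonuniversal
results induced by diversity distribution in coupled excitable systems},
Phys. Rev. Lett. \textbf{105} (2010), 084101.

\bibitem{MMS} S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz,
\emph{Identical phase oscillators with global sinusoidal coupling evolve by
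M\"obius group action}, Chaos \textbf{19} (2009), 043104.

\bibitem{MMP} G.~S. Medvedev, M.~S. Mizuhara, and A.~Phillips, \emph{A
global bifurcation organizing rhythmic activity in a coupled network},
arXiv:2203.01456 (2022).

\bibitem{OW} O.~E. Omel'chenko and M.~Wolfrum, \emph{Nonuniversal
transitions to synchrony in the Sakaguchi-Kuramoto model}, Phys. Rev. Lett.
\textbf{109} (2012), 164101.

\bibitem{OA} E.~Ott and T.~M. Antonsen, \emph{Low dimensional behavior of
large systems of globally coupled oscillators}, Chaos \textbf{18} (2008),
037113.

\bibitem{PM} B.~Pietras and E.~Montbri\'o, \emph{Heterogeneous populations
of quadratic integrate-and-fire neurons: on the generality of Lorentzian
distributions}, arXiv:2409.18278 (2024).

\bibitem{SVM} J.~A. Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging
methods in nonlinear dynamical systems}, 2nd ed., Springer, 2007,
Chapter~2.

\bibitem{SK} S.~Shinomoto and Y.~Kuramoto, \emph{Phase transitions in
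active rotator systems}, Prog. Theor. Phys. \textbf{75} (1986), 1105--1110.

\bibitem{Sk} P.~S. Skardal, \emph{Low-dimensional dynamics of the Kuramoto
model with rational frequency distributions}, Phys. Rev. E \textbf{98}
(2018), 022207.

\bibitem{Win} A.~Wintner, \emph{Asymptotic distributions and infinite
convolutions}, Edwards Brothers, Ann Arbor, 1938.

\bibitem{WYMG} E.~A.~P. Wright, S.~Yoon, J.~F.~F. Mendes, and A.~V.
Goltsev, \emph{Topological phase transition in the periodically forced
Kuramoto model}, arXiv:2012.08882 (2020).

\bibitem{ZNFS} M.~A. Zaks, A.~B. Neiman, S.~Feistel, and
L.~Schimansky-Geier, \emph{Noise-controlled oscillations and their
bifurcations in coupled phase oscillators}, Phys. Rev. E \textbf{68}
(2003), 066206.

\end{thebibliography}
\end{document}
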